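# Sampling under Random Nonconvex Equality and Inequality Constraints up to the Shattering Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling from a set cut out by nonconvex equalities and inequalities is a basic task in statistics and physics. Existing guarantees, including those for landing methods, assume that the feasible set is well connected, so they do not say how many constraints a sampler can afford. This article answers that question for $m$ random polynomial equalities and $l$ random polynomial inequalities on the $d$-dimensional sphere. Up to logarithmic factors, the threshold is
$$l\approx\sqrt{d(d-m)}.$$
Below it, provided $d-m$ is at least polylogarithmic, a projection-free algorithm with an infeasible start samples in polynomial time with vanishing total variation error. No functional inequality is assumed. Above it, for $l=o(d)$, the constraints remain feasible, but a typical feasible point lies in an isolated cluster of exponentially small mass that no local dynamics can leave. The proof iteratively solves a divergence equation with vector fields tangent to the equalities and to the nearly active inequalities.

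## 1 Introduction

Many problems in Bayesian inference and molecular simulation require samples from a nonconvex set $\Sigma=\{h=0,\ g\le0\}$ that is known only through its constraint functions. Jeon, Muehlebach and Tao [1] proposed Overdamped Langevin with Landing (OLLA) for this task. It diffuses tangentially to the equalities and the active inequalities, and removes constraint violations by a deterministic drift.

Their analysis is in continuous time and assumes that $\Sigma$ is connected and satisfies a log-Sobolev inequality. They leave open discrete-time guarantees and the regime of many constraints in high dimension. Behind both lies a question that an assumed log-Sobolev inequality cannot answer: *how many nonconvex equalities and inequalities can be imposed together before sampling breaks down?*

We answer it, up to logarithms, for independent Kostlan polynomials, the standard random model of nonconvex constraints. Let $n=d-m$ be the dimension left by the equalities. Our contributions are as follows.

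- **(Unconditional polynomial-time sampling)** If $n\ge\operatorname{polylog}d$ and $l\le\sqrt{nd}/\operatorname{polylog}d$, a discrete algorithm samples the constrained law in polynomial time (Theorem 2). It needs neither a feasible start nor projections. The number of inequalities may far exceed $\dim\Sigma$.
- **(Matching shattering transition)** If $C\sqrt{nd\log d}\le l=o(d)$, a typical feasible point is surrounded by an empty annulus (Theorem 3). Below the threshold, its connected component has macroscopic diameter.
- **(Delocalization without isoperimetry)** Below the threshold, the constrained random walk becomes nearly orthogonal to its starting point in polynomial time (Theorem 1). This property replaces the log-Sobolev inequality.

## 2 Related Works

Samplers for nonlinear constraints use projections [4], or avoid them through tangential dynamics and landing [1, 2, 3]. Dimension-explicit bounds are known for projected Langevin algorithms on smooth connected nonconvex domains, under quantitative geometric assumptions [5]. In these works the connectivity of the feasible set is a hypothesis. Here it is the object of study.

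For Kostlan equalities, Subag [8] proved that the zero set concentrates. Montanari and Subag [6] find one zero in polynomial time when $m\le d-C\sqrt{d\log d}$, and they locate algorithmic thresholds for near-solutions of more general Gaussian systems [7]. These results concern neither sampling nor inequalities. The interaction between the two kinds of constraints is our subject.

Several ingredients come from earlier work:

- Planted pairs of an instance and a solution are used by Beltrán and Pardo [9] and by Achlioptas and Coja-Oghlan [10].
- The first-moment mechanism that isolates our clusters is the one that freezes the binary perceptron [11, 12].
- Our selection step is a form of sequential importance sampling [17].
- Annealing without a spectral gap has been analyzed for spin glasses through weak Poincaré inequalities [13, 14]. We control only polynomial observables.
- Our corrector argument follows the viewpoint of Kipnis and Varadhan [15] and the grading by degree of Sethuraman, Varadhan and Yau [16].
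- We decompose each inequality by a stopped one-dimensional stochastic localization [18].

## 3 Preliminaries & Notations

Let $\mathbb S\subset\mathbb R^{d+1}$ be the unit sphere, $\mu$ its uniform probability measure, and $\nabla$ the spherical gradient. A *Kostlan form* of degree $p$ is a centered Gaussian homogeneous polynomial with covariance $\langle x,x'\rangle^p$. Its norm is the Euclidean norm in the coordinates in which it is a standard Gaussian vector.

Fix $p\ge2$. Let $h_1,\dots,h_m,g_1,\dots,g_l$ be independent Kostlan forms of degree $p$, with joint law $\mathbb P$, and put
$$\Sigma=\{x\in\mathbb S: h(x)=0,\ g(x)\le0\},\qquad G=\nabla h\nabla h^T .$$
The coarea formula gives $\mu=\int\lambda_c\,dc$, where $\lambda_c$ is a constant multiple of $(\det G)^{-1/2}$ times Hausdorff measure on $\{h=c\}$. Our target is the uniform law conditioned on the constraints,
$$\rho_\Sigma=\lambda_0(\,\cdot\cap\Sigma)/\lambda_0(\Sigma).$$
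In the notation of [1], this is $e^{-f}d\sigma_\Sigma$ with $f=\frac12\log\det G$. If $\lambda_0(\Sigma)=0$, we count every guarantee as failed and the total variation error as $1$.

Throughout, $d$ is large in terms of $p$, and
$$n=d-m,\qquad L=\lceil\log d\rceil,\qquad \theta=\frac{l}{\sqrt{nd}}+\frac1n,\qquad \delta=d^{-10p},\qquad \eta=\delta^4 .$$
The *tube* is $\Sigma^\delta=\{\|h\|_\infty\le\delta,\ g\le0\}$.

**Definition 1 (Planted laws).** $\mathbb Q$ is the law of $(h,g,x)\sim\mathbb P\otimes\mu$ conditioned on $x\in\Sigma^\delta$. Its exact counterpart is
$$\mathbb Q_0(dh,dg,dx)=\mathcal Z\,\mathbb P(dh,dg)\,\rho_\Sigma(dx),\qquad \mathcal Z=(2\pi)^{m/2}2^l\lambda_0(\Sigma).$$

**Definition 2 (Ball walk).** Let $\mathsf B(x,\cdot)$ be the law of $\sqrt{1-|v|^2}\,x+v$, with $v$ uniform in the ball of radius $\eta$ in $x^\perp$. The ball walk on $K\subset\mathbb S$ stays put with probability $1/2$. Otherwise it draws $x'\sim\mathsf B(x,\cdot)$ and moves there if $x'\in K$.

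The density of $\mathsf B$ is proportional to $\tau\mathbf 1\{\tau\ge\sqrt{1-\eta^2}\}$, where $\tau=\langle x,x'\rangle$. It is symmetric, so the walk is reversible for $\mu|_K$ and has spectrum in $[0,1]$.

Constraints are *tame* if each has norm at most $d^p$. A point $x\in\Sigma^\delta$ is *regular* if the constraints are tame, $G(x)\succeq d^{-2}I$, and $g(x)\le-d^{-2}$.

## 4 Main results

### 4.1 Construction of the Sampler via Selection and Landing

The constraints are imposed one at a time. List them as $|h_1|\le\delta,\dots,|h_m|\le\delta,\ g_1\le0,\dots,g_l\le0$. Let $K_i$ be the set where the first $i$ hold, and let $M=m+l$.

> **Algorithm 1.**
> 1. Draw $x_0\sim\mu$.
> 2. For $i=1,\dots,M$, run $N=\delta^{-24}$ steps of the ball walk on $K_{i-1}$ from $x_{i-1}$. Choose uniformly one of the times at which it lies in $K_i$, and call that point $x_i$. Fail if there is none.
> 3. Fail if $x_M$ is not regular. Otherwise follow $\dot x=-\nabla h(x)^TG(x)^{-1}h(x_M)$ from $x_M$ for unit time, and return the endpoint $x_*$.

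Step 3 is the landing drift of [1] after a change of time. From a regular point, $O(1/\varepsilon)$ Euler steps compute $x_*\in\Sigma$ to accuracy $\varepsilon$ (Lemma E.3). The total cost is $d^{O(p)}/\varepsilon$ real arithmetic operations and random draws, which is polynomial in the input size.

### 4.2 Non-asymptotic Convergence Analysis

**Stationary Start.** We seek a vector field, tangent to the boundary of the tube, whose divergence is a prescribed polynomial observable up to a small remainder. Such a field forces the observable to decorrelate along the walk.

We freeze the equalities and the inequalities whose value is within about $\sqrt{n/d}$ of zero. There are about $l\sqrt{n/d}\ll n$ of the latter, so the projector $\Pi$ onto the remaining directions still has rank of order $n$. The other inequalities act as soft walls. Their force is large, but $\Pi$ turns so rapidly that the force averages out. The net error is of relative size $\sqrt\theta$, up to logarithms, and can be removed by iteration.

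**Theorem 1 (Delocalization of the constrained walk).** *There is $C_0=C_0(p)$ with the following property. Suppose $\gamma:=L^{C_0}\sqrt\theta\le1/16$. Let $(h,g,X_0)\sim\mathbb Q$, and let $(X_t)$ be the ball walk on $\Sigma^\delta$. For every even $\nu\in[2,L^2]$ and every $t\ge\delta^{-22}$,*
$$\mathbb E\langle X_0,X_t\rangle^\nu\le\frac{L^{2C_0}}{d}\,\gamma^{\nu-2}+\delta^2 .$$

**Infeasible Start.** Each new constraint is independent of the trajectory on which it is tested. By Theorem 1, most pairs of points on that trajectory are nearly orthogonal. The fraction satisfying the new constraint is therefore almost deterministic, and selection causes little bias. These biases add in relative entropy.

**Theorem 2 (Convergence result for mixed constraints).** *Let $C_1=2C_0+1$, and suppose*
$$\frac{l}{\sqrt{d(d-m)}}+\frac1{d-m}\le L^{-4C_1}.\tag{1}$$
*Then the output of Algorithm 1 satisfies*
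$$\mathbb E_{\mathbb P}\,\mathrm{TV}\big(\mathrm{Law}(x_*\mid h,g),\ \rho_\Sigma\big)\le L^{C_1}\sqrt{\frac{l+1}{d}}\le L^{-C_1}.$$

### 4.3 Shattering above the Threshold

At distance $r$ from a planted point, the expected feasible mass behaves like $r^n\exp(c\,dr^2-c'lr)$. The term $dr^2$ comes from the curvature of the equalities, and $lr$ is the cost of preserving the signs of the inequalities. This profile has a deep well when $l^2\gg nd$. The next theorem shows that the well contains no feasible point at all.

**Theorem 3 (Shattering transition).** *Draw $(h,g)\sim\mathbb P$ and then $x\sim\rho_\Sigma$. There are $C_2,c>0$, depending only on $p$, such that the following hold.*

*(i) Under (1), with probability $1-o(1)$ the connected component of $x$ in $\Sigma$ has diameter at least $1$.*

*(ii) Suppose $n\ge2$ and $C_2\sqrt{ndL}\le l\le d/4$. Put*
$$r_1=\frac{C_2nL}{l},\qquad r_2=\frac{l}{16pd}\ge2r_1 .$$
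*With probability $1-O(l/d)$, no point of $\Sigma$ has geodesic distance from $x$ in $[r_1,r_2]$, and the cap of radius $r_2$ about $x$ has $\rho_\Sigma$-mass at most $e^{-cd}$.*

**Remark 1 (Consequence for local samplers).** On the event in (ii), consider any process started at $x$ that stays in $\Sigma$ and makes no jump longer than $r_2/2$. Its law remains at total variation distance at least $1-e^{-cd}$ from $\rho_\Sigma$ forever. This covers reflected Langevin dynamics and OLLA started at $x$. The connectedness and log-Sobolev assumptions of [1] both fail. For example, when $d-m=\sqrt d$, sampling succeeds with $d^{3/4-\epsilon}$ inequalities, and local dynamics are trapped by $d^{3/4+\epsilon}$ inequalities, for any fixed $\epsilon\in(0,1/4)$.

## 5 Conclusion & Future works

For random polynomial constraints, polynomial-time sampling is possible up to the point where the feasible set shatters, which is $l\approx\sqrt{d(d-m)}$. Several questions remain open:

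- The two sides match only up to powers of $\log d$, and the sampler needs $d-m\ge\operatorname{polylog}d$.
- Theorem 3 rules out local dynamics from a typical feasible start. It does not rule out all algorithms.
- The exponent in the running time is large. An efficient discretization of OLLA with the same guarantee would be valuable, as would a version for Hausdorff measure.

---

## A Key Notations and Cited Results

Constants $C,c>0$ depend only on $p$. We write $a\lesssim b$ for $a\le L^Cb$, and call a quantity *negligible* if it is $O(e^{-cL^2})$. Tensors carry the Hilbert–Schmidt norm. A tame constraint has first and second derivatives of operator norm at most $Cd^p$ on $\mathbb S$. Under $\mathbb P$, $\mathbb Q$ and $\mathbb Q_0$, the constraints are tame outside a negligible event.

We use three published facts.

**(F1) Meyer's inequalities** [19, Chapter 1]. Let $A$ be a standard Gaussian vector. Write $\partial_A$ for the gradient, $\partial_A^*$ for its Gaussian adjoint, $\mathcal N=\partial_A^*\partial_A$, and $\mathsf P_t=e^{-t\mathcal N}$. For Hilbert-valued $F$, put $\|F\|_{s,q}=\|(1+\mathcal N)^{s/2}F\|_{L^q}$ and $\|F\|_q=\|F\|_{0,q}$. For $q\in[2,4]$ and $s\in\{-2,-1,0\}$,
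$$\|\partial_AF\|_{s,q}\le C\|F\|_{s+1,q},\qquad \|\partial_A^*V\|_{s,q}\le C\|V\|_{s+1,q},\qquad \|F\|_{1,q}\le C(\|F\|_q+\|\partial_AF\|_q).$$
The constant depends on neither the dimension nor the Hilbert space.

**(F2) Small singular values** [20]. For $j\le d/2$, the $j$-th smallest singular value of a $d\times d$ standard Gaussian matrix exceeds $Cj/\sqrt d$ with probability at most $Ce^{-cj^2}$.

**(F3) Kac–Rice formula** [21, Chapter 6]. $\mathbb Q_0$ is a probability measure. Under it, $x\sim\mu$ and $(h,g)$ has law $\mathbb P$ conditioned on $h(x)=0$ and $g(x)\le0$.

## B Proof of Basic Properties of the Projector

Let $A$ be a $(d-k)\times d$ standard Gaussian matrix with $L^4\le k\le d$. Let $\Pi=I-A^T(AA^T)^{-1}A$ be the projector onto its kernel.

**Lemma B.1 (Regularity of $\Pi$).** *We have $\|\mathrm{Tr}(AA^T)^{-1}\|_{2L^2}\le2d/k$ and $\|\partial_A\Pi\|_{4L^2}\le2\sqrt d$.*

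*Proof.* Each diagonal entry of $(AA^T)^{-1}$ has the law of $1/\chi^2_{k+1}$, whose $j$-th moment is $\prod_{i\le j}(k+1-2i)^{-1}$. This gives the first bound.

With $A^+=A^T(AA^T)^{-1}$, we have $\partial_{A_{ai}}\Pi=-A^+e_ae_i^T\Pi-\Pi e_ie_a^TA^{+T}$. Hence $|\partial_A\Pi|^2=2k\,\mathrm{Tr}(AA^T)^{-1}$. This is also the weak derivative, because $\Pi$ is bounded and smooth off an algebraic set of codimension at least two. ∎

The next lemma expresses that $\Pi$ turns rapidly. Anything in its range has little mass at low frequencies.

**Lemma B.2 (Averaging by the projector).** *Let $2\le q<q'\le4$ satisfy $1/q=1/q'+1/(4L^2)$. For any Hilbert space $\mathcal H$ and any $\psi(A)\in\mathbb R^d\otimes\mathcal H$,*
$$\|\Pi\psi\|_{-1,q}\le CL\sqrt{k/d}\,\|\psi\|_{q'} .$$

*Proof.* The claim is trivial for $k>d/4$, so assume $k\le d/4$. Let $\Lambda(A)$ be the $k$-th smallest eigenvalue of $AA^T$. Complete $A$ to a square Gaussian matrix. By interlacing, $\sqrt\Lambda$ is at most the $2k$-th smallest singular value of that matrix. Using (F2), and $\Lambda\le|A|^2$ on the exceptional event, we get $\|\Lambda\|_{2L^2}\le Ck^2/d$.

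Fix $A$ and a unit vector $e$. Let $A'=e^{-t}A+\sqrt{1-e^{-2t}}A''$, with $A''$ an independent standard Gaussian matrix. Put $v=A'e$ and $B=A'|_{e^\perp}$, which are independent. Let $\bar v$ be the projection of $v$ onto the $k$ lowest eigenvectors of $BB^T$. The Sherman–Morrison formula gives
$$e^T\Pi(A')e=\frac1{1+v^T(BB^T)^{-1}v}\le\frac{\Lambda(B)}{|\bar v|^2}.$$
Given $B$, the variable $|\bar v|^2$ stochastically dominates $(1-e^{-2t})\chi_k^2$. Also $\Lambda(B)\le\Lambda(A')$. Since $e$ was arbitrary, Mehler's formula yields
$$\|\mathsf P_t\Pi\|_{\rm op}\le\min\Big\{1,\ \frac{\mathsf P_t\Lambda}{(k-2)(1-e^{-2t})}\Big\}.$$

For a unit vector $b\in\mathbb R^d\otimes\mathcal H$, Cauchy–Schwarz gives
$$\langle b,\mathsf P_t(\Pi\psi)\rangle=\mathsf P_t\langle\Pi b,\psi\rangle\le\|\mathsf P_t\Pi\|_{\rm op}^{1/2}(\mathsf P_t|\psi|^2)^{1/2}.$$
By Hölder's inequality,
$$\|\mathsf P_t(\Pi\psi)\|_q\le C\min\Big\{1,\sqrt{\tfrac{k}{d\min(t,1)}}\Big\}\|\psi\|_{q'} .$$
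Integrate this bound using $(1+\mathcal N)^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t}\mathsf P_t\,dt$. ∎

## C Construction of a Tangent Field with Prescribed Divergence

Throughout this section, $\theta\le L^{-6}$.

### C.1 Near and Far Inequalities

Choose $w=2^{-I}\in(\frac14\sqrt{n/d},\frac12\sqrt{n/d}]$. For each inequality $b$, introduce observations
$$y_{b,i}=g_b(x)+N(0,4^{1-i}/3),\qquad i=1,\dots,I,$$
with independent noises. They are used only in the analysis. Under a standard normal prior, the posterior of $g_b(x)$ after $i$ observations is $N(c_{b,i},4^{-i})$, with $c_{b,0}=0$.

Stop at the first $i\le I$ with $c_{b,i}\le-L2^{-i}$. In that case call $b$ *far*, and set $c_b=c_{b,i}$ and $s_b=2^{-i}$. If there is no such $i$, call $b$ *near*. Let $y$ collect the observations up to these stopping times.

**Lemma C.1 (Size of the two classes).** *Under $\mathbb Q$, outside a negligible event, every near $b$ has $g_b(x)\ge-2Lw$, and*
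$$\#\{\text{near}\}\le3L^2n\theta\le n/2,\qquad \sum_{b\text{ far}}(s_b^{-2}+c_b^2)\le CL^2d\theta.\tag{2}$$

*Proof.* Conditioning on $g_b(x)\le0$ at most doubles the probability of an event concerning $b$. So, outside a negligible event, $|g_b(x)-c_{b,i}|\le L2^{-i}$ for all $b$ and all $0\le i\le I$.

If $b$ has not stopped by step $i$, it follows that $|g_b(x)|\le2L2^{-i}$. Thus near constraints have $|g_b(x)|\le2Lw$. Far constraints have $|g_b(x)|\le4Ls_b$ and $|c_b|\le5L$.

By Chernoff's bound, $\#\{b:|g_b(x)|\le r\}\le2lr+L^2$ except with probability $e^{-L^2}$. Apply this at the $O(L)$ relevant values of $r$. We get
$$\#\{\text{near}\}\le4Llw+L^2,\qquad \sum_{b\text{ far}}s_b^{-2}\le C(Ll/w+L^2/w^2).$$
Finally, $lw\le n\theta/2$, $1\le n\theta$, and $l+l/w+w^{-2}\le Cd\theta$. ∎

Fix $y$ satisfying (2), and let $\mathbb Q^y$ be the conditional law given $y$. Under it, a far value $g_b(x)$ has law $N(c_b,s_b^2)$ conditioned to be negative. Let $\hat{\mathbb Q}$ be the law obtained by dropping this sign conditioning for the far constraints. Then
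$$\mathbb Q^y=\hat{\mathbb Q}(\,\cdot\mid x\in\Sigma^\delta),\qquad \hat{\mathbb Q}(x\notin\Sigma^\delta)\ \text{is negligible}.\tag{3}$$

Add an independent Kostlan form $\Gamma$ of even degree $\nu\in[2,L^2]$, called the *probe*. We call all these forms *rows*, and write $p_r$ for the degree of row $r$.

- The equalities and near inequalities are *frozen*. There are $d-k$ of them, with $n/2\le k\le n$. For a frozen row, $c_r$ denotes its value at $x$, and $c_F$ is the vector of these values.
- The far inequalities and the probe are *free*. For the probe, set $c_r=0$ and $s_r=1$.

### C.2 Integration by Parts in Local Coordinates

Let $U$ be a uniform rotation with $Ue_0=x$. Expand each row $f_r$ as
$$f_r(U(v_0,v))=\sum_{j=0}^{p_r}\binom{p_r}{j}^{1/2}v_0^{p_r-j}\langle z_{r,j},v^{\otimes j}\rangle,\qquad z_{r,j}\in\mathrm{Sym}^j\mathbb R^d .$$
We call $j$ the *level*. Before conditioning, the $z_{r,j}$ are independent standard Gaussians. All our conditioning affects only level $0$.

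Put $\omega_{r,j}=z_{r,j}$ for $j\ge1$, and $\omega_{r,0}=(z_{r,0}-c_r)/s_r$ for free rows. Under $\hat{\mathbb Q}$, the vector $\omega$ is standard Gaussian and independent of $c_F$.

Let $\iota_i$ denote contraction with $e_i$. Its adjoint is $\iota_i^*z=\mathrm{Sym}(e_i\otimes z)$. On $\mathrm{Sym}^j\mathbb R^d$,
$$\sum_i|\iota_iz|^2\le|z|^2,\qquad \Big|\sum_i\iota_i^*z^i\Big|^2\le\sum_i|z^i|^2,\qquad (j+1)\iota_i\iota_{i'}^*=\delta_{ii'}+j\,\iota_{i'}^*\iota_i .\tag{4}$$

Let $D_i$ be the derivative along $t\mapsto U\exp(t(e_ie_0^T-e_0e_i^T))$, with the forms held fixed. Applying $v_0\partial_{v_i}-v_i\partial_{v_0}$ to the expansion gives
$$D_iz_{r,j}=\kappa_{r,j}\iota_iz_{r,j+1}-\kappa_{r,j-1}\iota_i^*z_{r,j-1},\qquad \kappa_{r,j}=\sqrt{(j+1)(p_r-j)} .\tag{5}$$

A block $\beta=(r,j)$ of $\omega$ is *lower* if $j<p_r$, and then we write $\beta^+=(r,j+1)$. For lower blocks, set
$$\alpha_\beta=\alpha'_\beta=\kappa_{r,j}\ \ (j\ge1),\qquad \alpha_{r,0}=\kappa_{r,0}/s_r,\qquad \alpha'_{r,0}=\kappa_{r,0}s_r .$$
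Let $\partial_\beta$ be the gradient in block $\beta$, and $\partial_\beta^*$ its Gaussian adjoint. For $u=(u_i)_{i\le d}$, define
$$
\begin{aligned}
D^*u={}&\sum_{\beta\text{ lower}}\sum_i\alpha_\beta\,\partial_\beta^*\,\iota_i\partial_{\beta^+}u_i-\sum_{\beta\text{ lower}}\sum_i\alpha'_\beta\,\partial_{\beta^+}^*\,\iota_i^*\partial_\beta u_i\\
&+\sum_{r\text{ free}}(\alpha_{r,0}-\alpha'_{r,0})\,\partial^*_{r,0}\partial^*_{r,1}u-\sum_r\kappa_{r,0}\,c_r\,\partial^*_{r,1}u .
\end{aligned}\tag{6}
$$

Let $A$ be the $(d-k)\times d$ matrix formed by the level-one blocks of the frozen rows, and let $\Pi$ project onto its kernel. All other coordinates of $\omega$ are called *passive*. Every block $\beta^+$ is passive.

**Lemma C.2 (Integration by parts).** *Let $u$ be a polynomial in $c_F$ and the passive variables, whose coefficients are functions of $A$ with finite $\|\cdot\|_{1,2}$. Assume $Au=0$. Let $\Psi(c_F)$ be bounded, measurable and compactly supported. Let $\phi$ be a function of the forms and of $x$, whose supremum and Lipschitz constant in $x$ are at most a constant times the norm of $\Gamma$. Then*
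$$\hat{\mathbb E}[\Psi\,\phi\,D^*u]=\hat{\mathbb E}\Big[\Psi\sum_iu_i\,\langle\nabla\phi,Ue_i\rangle\Big].$$

*Proof.* Relative to unconditioned forms and Haar measure, $\Psi\hat{\mathbb Q}$ has density $\psi(c_F)e^{(|z|^2-|\omega|^2)/2}$ for some bounded, compactly supported $\psi$. The total norm $|z|^2$ is rotation invariant.

Suppose first that $\psi$ is smooth and $u$ is a polynomial in all variables. Integrate $D_i$ by parts against Haar measure. No coordinate of $D_i\omega$ depends on the same coordinate of $\omega$, so the terms coming from $\omega$ give
$$\sum_i\big(\langle\omega,D_i\omega\rangle u_i-\langle D_i\omega,\partial u_i\rangle\big)=\sum_i\partial^*(u_iD_i\omega).$$
Insert (5) and write multiplication by $\omega$ as $\partial+\partial^*$. The terms with two factors $\partial^*$ cancel between levels $j$ and $j+1$ for $j\ge1$. What remains is (6).

Since $D_ic_F=\sqrt p\,Ae_i$, the terms coming from $c_F$ are linear in $Au$ and its $c_F$-derivatives. Approximate the given $u$ by polynomials in $\|\cdot\|_{1,2}$. In the limit these terms vanish, because $Au=0$. The resulting identity contains no derivative of $\psi$, so it extends to measurable $\psi$. ∎

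### C.3 One Step of the Iteration

Fix $c_F$ with $|c_F|^2\le L^5n\theta$. We regard a function of $\omega$ as a function of $A$ with values in the Gaussian $L^2$ space of the passive variables. The norm of that space is denoted $|\cdot|$. On polynomials of degree $D$, the passive gradient and its adjoint have norm at most $\sqrt{D+1}$.

Let $\mathsf E$ be expectation over all lower blocks, including $A$, and put
$$[T]_q=\|T\|_{-1,q}+d^{-1}\|T\|_q .$$

**Lemma C.3 (Contraction).** *Let $q,q'$ be as in Lemma B.2, and let $T$ have passive degree at most $4L^2$. There is $u$ with $Au=0$ such that $T'=T-\mathsf ET-D^*u$ satisfies*
$$[T']_q+\|u\|_q\lesssim\sqrt\theta\,[T]_{q'},\qquad |\mathsf ET'|\lesssim d^{-1/2}[T]_{q'} .$$

*Proof.* Normalize $[T]_{q'}=1$.

**Step 1: divergence form.** Put $Y_A=(1+\mathcal N)^{-1}\partial_AT$, so that $\partial_A^*Y_A=T-\mathbb E_AT$. Apply the same construction to $\mathbb E_AT$ in the passive lower blocks. We obtain
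$$T-\mathsf ET=\sum_{\beta\text{ lower}}\partial_\beta^*Y_\beta .$$
The passive components of $Y$ do not depend on $A$ and have total norm at most $|\mathbb E_AT|\le1$. By (F1),
$$\|Y\|_{q'}+d^{-1}\|\partial_AY\|_{q'}\le C .$$

**Step 2: the field.** Define
$$u_i=\frac1k\sum_{i'}\Pi_{ii'}\sum_{\beta=(r,j)\text{ lower}}\frac{j+1}{\alpha_\beta}\,\partial^*_{\beta^+}\iota_{i'}^*Y_\beta .$$
Then $u=\Pi u$, so $Au=0$. The formula is bilinear in $(\Pi,Y)$. Since $\alpha_\beta\ge1$, this bilinear map has norm $\lesssim1/k$. Using $|\Pi|=\sqrt k$, Lemma B.1 and Hölder's inequality, we get
$$\|u\|_{q'}+d^{-1}\|\partial_Au\|_q\lesssim k^{-1/2}\le\sqrt{2\theta}.\tag{7}$$

**Step 3: the main term.** In the first sum of (6), commute $\partial_{\beta^+}$ through the operator $\partial^*$ in $u$. By (4) and $\mathrm{Tr}\,\Pi=k$, that sum equals $\sum_\beta\partial_\beta^*(Y_\beta+Z_\beta)$, where
$$Z_\beta=\frac1k\sum_{i,i'}\Pi_{ii'}\Big[j\,\iota_{i'}^*\iota_iY_\beta+\alpha_\beta\sum_{\beta'=(r',j')}\frac{j'+1}{\alpha_{\beta'}}\,\partial^*_{\beta'^+}\iota_{i'}^*\,(\iota_i\partial_{\beta^+})Y_{\beta'}\Big].\tag{8}$$
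In the last term, $\iota_i\partial_{\beta^+}$ supplies the free tensor index, while $\partial^*_{\beta'^+}\iota^*_{i'}$ acts on the index of $Y_{\beta'}$.

The terms $\partial_\beta^*Y_\beta$ cancel $T-\mathsf ET$. Hence $-T'$ consists of $\sum_\beta\partial_\beta^*Z_\beta$ and the last three sums of (6).

By (4), we can write $Z=\mathcal B\,\Pi\psi$. Here $\psi_i$ collects all the tensors $\iota_iY_\beta$ and $(\iota_i\partial_{\beta^+})Y$, so $|\psi|\lesssim|Y|$. The operator $\mathcal B$ does not depend on $A$ and has norm $\lesssim1/(wk)$. Its part producing the $A$-component $Z_A$ has norm $\lesssim1/k$, because $\alpha_\beta\le C$ on those blocks. In particular, $Z_A$ also satisfies (7).

**Step 4: terms containing $\partial_A$ or $\partial_A^*$.** These are
$$\partial_A^*\big(Z_A-\sqrt p\,c_F\otimes u\big)\qquad\text{and}\qquad\mathcal B'\partial_Au .$$
The latter comes from the second sum of (6), and $\mathcal B'$ is a fixed operator of norm $\lesssim1$ by (4). By (F1) and (7), their $[\cdot]_q$ norms are $\lesssim(1+|c_F|)/\sqrt k\lesssim\sqrt\theta$.

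**Step 5: passive terms.** The remaining parts of the last three sums of (6) have the form $\mathcal B''u=\mathcal B''\Pi u$, with $\mathcal B''$ independent of $A$. By (4) and (2),
$$\|\mathcal B''\|\lesssim1+\Big(\sum_{r\text{ free}}s_r^{-2}\Big)^{1/2}+\Big(\sum_{r\text{ free}}c_r^2\Big)^{1/2}\lesssim\sqrt{d\theta}.$$
Lemma B.2 and (7) give
$$[\mathcal B''\Pi u]_q\lesssim\sqrt{d\theta}\cdot\sqrt{k/d}\cdot k^{-1/2}=\sqrt\theta .$$
Likewise, the passive part of $\sum_\beta\partial_\beta^*Z_\beta$ has $[\cdot]_q$ norm $\lesssim(wk)^{-1}\sqrt{k/d}\lesssim1/k$. This proves the first claim.

**Step 6: the top blocks.** We have $\mathsf E\partial_\beta^*=0$ for every lower block $\beta$. Level-one blocks are lower because all degrees are at least $2$. Hence only the second sum of (6) contributes to $\mathsf ET'=-\mathsf ED^*u$. Therefore
$$|\mathsf ET'|\lesssim|\mathbb E_Au|+|\mathbb E_A\partial_Au|\le C\|u\|_{-1,2}\lesssim\sqrt{k/d}\,\|u\|_{q'}\lesssim d^{-1/2}.$$
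The second inequality holds because the two expectations involve only the Hermite components of $u$ of degrees $0$ and $1$ in $A$. The third is Lemma B.2. ∎

### C.4 Solution of the Divergence Equation

**Proposition C.4.** *There is $C_0=C_0(p)\ge3$ such that, if $\gamma=L^{C_0}\sqrt\theta\le1/16$, then*
$$\Gamma(x)=D^*u+\mathcal R$$
*for some $u$ as in Lemma C.2. Whenever $|c_F|^2\le L^5n\theta$,*
$$\|u\|_2\le1,\qquad \|\mathcal R\|_2\le\epsilon+\text{negligible},\qquad \epsilon:=L^{C_0}d^{-1/2}\gamma^{\nu/2-1}.$$

*Proof.* Start from $T_0=\Gamma(x)$, which has $[T_0]_4\le2$. Apply Lemma C.3 repeatedly with exponents $1/q_j=1/4+j/(4L^2)$, for $0\le j\le L^2$. This gives
$$T_j=\mathsf ET_j+D^*u_j+T_{j+1}.$$
Each step raises the passive degree by at most $3$, and all functions remain polynomial in $c_F$. For $C_0$ large,
$$[T_j]_{q_j}\le2\gamma^j,\qquad \|u_j\|_2\le2\gamma^{j+1},\qquad |\mathsf ET_{j+1}|\le\tfrac12L^{C_0}d^{-1/2}\gamma^j .$$
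Put $u=\sum_{j<L^2}u_j$ and $\mathcal R=\sum_{j<L^2}\mathsf ET_j+T_{L^2}$. The last term is negligible, since $\|T_{L^2}\|_2\le2d\,16^{-L^2}$.

The probe has $s_r=1$ and $c_r=0$, so its row is absent from the last two sums of (6). By induction, $T_j$ is linear in the probe and involves only its levels up to $2j$. Hence $\mathsf ET_j=0$ for $2j<\nu$. Summing the remaining terms gives the bound. ∎

## D Proof of Theoretical Results – Delocalization

*Proof of Theorem 1.* Let $\mathsf W$ be the kernel of the walk. Put $\phi=\mathsf W^t\Gamma$ on $\Sigma^\delta$, and $\phi=0$ elsewhere. Given the constraints, each value of $\phi$ is a centered Gaussian of variance at most $1$. Averaging over the probe gives
$$a:=\mathbb E_{\mathbb Q}[\phi(x)\Gamma(x)]=\mathbb E\langle X_0,X_t\rangle^\nu .$$
Since $\mathsf W$ has spectrum in $[0,1]$,
$$\mathbb E_{\mathbb Q}\phi^2\le a,\qquad \mathcal E:=\mathbb E_{\mathbb Q}\int_{\Sigma^\delta}|\phi(x')-\phi(x)|^2\,\mathsf B(x,dx')\le\frac2t .\tag{9}$$

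**Smoothing.** Let $\mathsf S$ be the kernel $\mathsf B$ multiplied by $\frac{d+2}2(1-|v|^2/\eta^2)$, with $v$ as in Definition 2. It is a Markov kernel. Its density is Lipschitz in $x$, with gradient at most $Cd\eta^{-2}$ times the density of $\mathsf B$. Therefore
$$|\mathsf S\phi-\phi|(x)+|\nabla\mathsf S\phi|(x)\le Cd\eta^{-2}\int|\phi(x')-\phi(x)|\,\mathsf B(x,dx').\tag{10}$$

**Staying away from the walls.** Put $\eta'=d^{p+1}\eta$. Let $\Psi(c_F)$ indicate that every equality satisfies $|c_r|\le\delta-\eta'$ and every near inequality satisfies $-2Lw\le c_r\le-\eta'$. By Lemma C.1,
$$\mathbb Q(\Psi=0)\le m\eta'/\delta+l\eta'+\text{negligible}\le3d^{p+2}\delta^3 .$$

Fix $y$ satisfying (2). On $\{\Psi=1\}$ we have $|c_F|^2\le L^5n\theta$. On this set, outside a $\hat{\mathbb Q}$-negligible event independent of $\Gamma$, the constraints are tame and all far values are at most $-w$. The whole support of $\mathsf B(x,\cdot)$ then lies in $\Sigma^\delta$.

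Let $\mathcal E^y$ be the quantity $\mathcal E$ computed under $\mathbb Q^y$. By (3) and (10),
$$\hat{\mathbb E}\big[\Psi\,(|\mathsf S\phi-\phi|^2+|\nabla\mathsf S\phi|^2)\big]\le e_y^2:=Cd^2\eta^{-4}(\mathcal E^y+\text{negligible}).$$

**Testing the divergence equation.** Multiply the identity of Proposition C.4 by $\Psi\,\mathsf S\phi$ and apply Lemma C.2. Cauchy–Schwarz gives
$$\hat{\mathbb E}[\Psi\phi\Gamma]\le\epsilon\,(\hat{\mathbb E}\phi^2)^{1/2}+Ce_y+\text{negligible}.$$
As $\phi$ vanishes off the tube, (3) lets us replace $\hat{\mathbb Q}$ by $\mathbb Q^y$ at negligible cost. Now average over $y$, use (9), and remove $\Psi$. The excluded events cost at most their probability, because $|\mathbb E_\Gamma[\phi\Gamma]|\le1$. We obtain
$$a\le\epsilon\sqrt a+Cd\eta^{-2}t^{-1/2}+4d^{p+2}\delta^3\le\epsilon\sqrt a+\delta^2/2 .$$
Since $\epsilon\sqrt a\le(\epsilon^2+a)/2$, it follows that $a\le\epsilon^2+\delta^2$. ∎

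## E Proof of Theoretical Results – Sampling

Let $\pi_i$ be the probability that a fixed point satisfies the $i$-th constraint of Algorithm 1. Let $\pi_i^2\chi_i(\tau)$ be the probability that two points with inner product $\tau$ both satisfy it.

**Lemma E.1 (Pair probabilities).** *For an inequality, $\chi_i(\tau)\le1+\tau^2$. For an equality,*
$$\chi_i(\tau)\le\min\big\{2/\delta,\ e^{\delta^2}(1-\tau^4)^{-1/2}\big\}.$$

*Proof.* The two values are standard Gaussians with correlation $\tau^p$. For an inequality, $\chi_i=1+\frac2\pi\arcsin\tau^p\le1+\tau^2$.

For an equality, $\pi_i\ge2\delta e^{-\delta^2/2}/\sqrt{2\pi}$. The first bound follows from $\chi_i\le1/\pi_i$. The second holds because the joint density is at most $(2\pi)^{-1}(1-\tau^{2p})^{-1/2}$. ∎

**Lemma E.2 (Error of the selection phase).** *Under (1), the law of $(h,g,x_M)$ is within total variation distance $CL^{2C_0+1/2}\sqrt{(l+1)/d}$ of $\mathbb Q$.*

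*Proof.* Let $\mathbf P$ be the joint law of the constraints and the run. Let $\ell_i$ be $\pi_i^{-1}$ times the fraction of the $N$ points of stage $i$ that lie in $K_i$. Put $W_i=\ell_1\cdots\ell_i$, with $W_i=0$ after a failure.

The walk preserves $\mu|_{K_{i-1}}$. By induction, for bounded $F$,
$$\mathbf E[W_iF(x_i)\mid h,g]=\frac1{\pi_1\cdots\pi_i}\int_{K_i}F\,d\mu .\tag{11}$$
Thus $(h,g,x_M)$ has law $\mathbb Q$ under $W_M\mathbf P$.

The $i$-th constraint is independent of the earlier stages and of the trajectory of stage $i$. So $\ell_i$ has conditional mean one, and $W_i$ is a martingale. Using $\ell\log\ell\le\ell^2-\ell$,
$$\mathrm{KL}(W_M\mathbf P\,\|\,\mathbf P)=\sum_i\mathbf E[W_{i-1}\ell_i\log\ell_i]\le\sum_i\mathbf E[W_{i-1}(\ell_i^2-1)] .$$
By (11), the $i$-th summand equals
$$\frac1{N^2}\sum_{s,t\le N}\mathbb E\big[\chi_i(\langle X_s,X_t\rangle)-1\big],$$
where $(X_t)$ is the stationary planted walk for the first $i-1$ constraints. Its parameter $\theta$ is no larger than that of the full problem, so Theorem 1 applies. Pairs with $|s-t|<\delta^{-22}$ contribute $O(\delta)$ in total. For the other pairs, write $\tau=\langle X_s,X_t\rangle$.

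For an inequality, $\mathbb E[\chi_i-1]\le\mathbb E\tau^2\le L^{2C_0}/d+\delta^2$.

For an equality, Lemma E.1 gives
$$\chi_i-1\le\tau^4+3\delta^2+2\delta^{-1}\mathbf 1\{|\tau|>1/2\}.$$
No inequality has yet been imposed, so
$$\mathbb E\tau^4\le\frac{L^{4C_0}}{d(d-i+1)}+\delta^2 .$$
Let $\nu$ be the largest even integer with $2^\nu\le\delta^{-1/2}$. By Theorem 1, the event $|\tau|>1/2$ has probability at most $2^\nu(16^{2-\nu}+\delta^2)\le C\delta^{3/2}$.

Summing over $i$ gives $\mathrm{KL}\le CL^{4C_0+1}(l+1)/d$. Pinsker's inequality completes the proof. ∎

**Lemma E.3 (Error of the landing phase).** *Assume (1). If $(h,g,x_M)\sim\mathbb Q$, then the law of $(h,g,x_*)$ is within total variation distance $C/d$ of $\mathbb Q_0$. From a regular point, $x_*\in\Sigma$, $|x_*-x_M|\le d^2\delta$, and $O(1/\varepsilon)$ Euler steps compute $x_*$ to accuracy $\varepsilon$.*

*Proof.* Under $\mathbb Q$, we have $\mathbb E\,\mathrm{Tr}\,G^{-1}=m/(p(n-1))\le d$. Each $g_b(x_M)$ exceeds $-d^{-2}$ with probability at most $d^{-2}$. So $x_M$ is regular with probability at least $1-3/d$.

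Fix $c\in[-\delta,\delta]^m$ and put $V_c=-\nabla h^TG^{-1}c$. Within distance $d^{-p-3}$ of a regular point, we have $G\succeq(2d)^{-2}I$ and $g<0$, and hence
$$|V_c|\le2d^{3/2}\delta,\qquad \|\nabla V_c\|_{\rm op}\le Cd^{p+3}\delta\le d^{-2}.$$
Along the flow, $\frac{d}{dt}h=-c$. These facts prove the deterministic claims.

The unit-time flow is injective, shifts $h$ by $-c$, and has Jacobian $\exp\int\operatorname{div}V_c\in[e^{-1/d},e^{1/d}]$. It therefore pushes the regular part of $\lambda_c$ to a measure bounded by $e^{1/d}\lambda_0|_\Sigma$. Integrate over $c$ and over the constraints, using the lower bound on $\pi_i$ from Lemma E.1. The image of the regular part of $\mathbb Q$ is then bounded by $e^{1/d+m\delta^2/2}\mathbb Q_0$. It has mass at least $1-3/d$, which gives the claim. ∎

*Proof of Theorem 2.* By Lemmas E.2 and E.3, the law of $(h,g,x_*)$ is within
$$\Delta=CL^{2C_0+1/2}\sqrt{(l+1)/d}$$
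of $\mathbb Q_0=(\mathcal Z\mathbb P)\otimes\rho_\Sigma$. Taking marginals gives $\mathrm{TV}(\mathbb P,\mathcal Z\mathbb P)\le\Delta$. So the law of $(h,g,x_*)$ is within $2\Delta$ of $\mathbb P\otimes\rho_\Sigma$, and this distance is the expected conditional total variation error. The last inequality of the theorem follows from $(l+1)/d\le\theta$. ∎

## F Proof of Theoretical Results – Shattering

### F.1 Removing the Planting

**Lemma F.1 (Second moment).** *If $n\ge2$ and $l\le d/4$, then*
$$\operatorname{Var}\mathcal Z\le\frac{C(l+1)}d,\qquad \mathbb E\big[\mathcal Z^2\rho_\Sigma^{\otimes2}(\langle x,x'\rangle>1/2)\big]\le e^{-2cd}.$$

*Proof.* Almost surely, $0$ is a regular value of $h$ and $\lambda_0(g_b=0)=0$ for all $b$. As the tube width tends to zero, the measure on the right of (11) with $i=M$ therefore converges weakly to $\mathcal Z\rho_\Sigma$.

The inner product of two uniform points has density at most $\sqrt{d/2\pi}\,(1-\tau^2)^{(d-2)/2}$. Lemma E.1, Fatou's lemma and $m\le d-2$ give, for open $O\subset\mathbb R$,
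$$\mathbb E\big[\mathcal Z^2\rho_\Sigma^{\otimes2}(\langle x,x'\rangle\in O)\big]\le\sqrt{\frac d{2\pi}}\int_{O\cap[-1,1]}(1+\tau^2)^{l-(d-2)/2}\,d\tau .$$
For $O=(1/2,\infty)$ this is exponentially small. For $O=\mathbb R$, use $\int_{\mathbb R}(1+\tau^2)^{-a}d\tau\le\sqrt{\pi/(a-1)}$ to get $\mathbb E\mathcal Z^2\le\sqrt{d/(d-2l-4)}$. Finally, $\mathbb E\mathcal Z=1$ by (F3). ∎

Splitting according to whether $\mathcal Z\ge1/2$, we obtain for every event $E$
$$(\mathbb P\otimes\rho_\Sigma)(E)\le C(l+1)/d+2\,\mathbb Q_0(E).\tag{12}$$

### F.2 Macroscopic Components below the Threshold

*Proof of Theorem 3(i).* For $x\in\Sigma^\delta$, let $J_x$ stack the equalities and the inequalities with $g_b(x)\ge-w$. Call $x$ *well conditioned* if the constraints are tame and $\nabla J_x(x)$ has full row rank with least singular value at least $1/d$.

Under $\mathbb Q$, this fails with negligible probability. Indeed, the Chernoff bound in Lemma C.1 shows that at most $n/2$ inequalities enter $J_x$. Gradients are independent of values, so Lemma B.1 applies.

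At a well-conditioned $x$, let $\Pi_x$ project onto the kernel of $\nabla J_x(x)$ in $x^\perp$, and put $\Theta(x')=(J_x(x'),\Pi_xx')$. On the cap of radius $d^{-p-2}$ about $x$, the other inequalities are strict, and in normal coordinates the derivative of $\Theta$ varies by at most $1/(2d)$. So $\Theta$ is injective there, its inverse is $2d$-Lipschitz, and its image contains the ball of radius $d^{-p-3}/2$ about $\Theta(x)$.

Within this ball, $\Sigma$ corresponds to a convex set. Since $\Theta$ is $d^{p+1}$-Lipschitz, all points of $\Sigma$ within $d^{-2p-5}$ of $x$ lie in one component. Setting the $h$-coordinates of $\Theta(x)$ to zero gives a point of this component within $d^2\delta$ of $x$.

Run the stationary planted walk for $t=\delta^{-22}$ steps. Outside a negligible event, every visited point is well conditioned. Consecutive points are at most $2\eta$ apart, so they all determine the same component.

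By Theorem 1, $|\langle X_0,X_t\rangle|\le1/4$ with probability $1-o(1)$, and then this component has diameter at least $1$. If $X_0$ is regular, the component contains its landing point. Lemma E.3 proves the claim under $\mathbb Q_0$, and (12) removes the planting. ∎

### F.3 An Empty Annulus above the Threshold

Let $\varphi_\delta$ be the density of $N(0,\delta^2I_m)$, and put
$$H(x')=\varphi_\delta(h(x'))\,\det\big(G(x')+d^{-2}I\big)^{1/2}\,\mathbf 1\{g(x')\le d^{-2}\}.$$
Integrals of $H$ are taken against unnormalized surface measure.

**Lemma F.2 (Every feasible point carries weight).** *If the constraints are tame and $x'\in\Sigma$, then the integral of $H$ over the cap of radius $d^2\delta$ about $x'$ is at least $\delta^n$.*

*Proof.* Use normal coordinates $v$ at $x'$, and put $B=\nabla h(x')$. Tameness gives the following on $|v|\le d^2\delta$:

- $g\le d^{-2}$;
- $|h|^2=|Bv|^2+o(\delta^2)$;
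- the determinant and the volume element change by factors $1+o(1)$.

Moreover,
$$\det(BB^T+d^{-2}I)^{1/2}\int_{\mathbb R^d}\varphi_\delta(Bv)\,e^{-|v|^2/(2d^2\delta^2)}\,dv=(2\pi d^2\delta^2)^{n/2}.$$
The integrand is proportional to a Gaussian density with covariance at most $d^2\delta^2I$. By Markov's inequality, at most a fraction $1/d$ of its mass lies outside $|v|\le d^2\delta$. The claim follows. ∎

**Lemma F.3 (Expected weight at a given distance).** *Under $\mathbb Q_0$, for $1/d\le r\le1$ and $n\ge2$, the expected integral of $H\mathbf 1_{\rm tame}$ over the points at geodesic distance $r$ from $x$ is at most*
$$Cd^{p+3}(2\pi)^{n/2}\exp(pdr^2-lr/4).$$

*Proof.* Fix $x'$ at distance $r$ from $x$, put $\tau=\cos r$, and use (F3).

Each $g_b(x')$ is positive with probability $\pi^{-1}\arccos\tau^p\ge r/\pi$. It therefore exceeds $d^{-2}$ with probability at least $r/4$. The inequalities contribute a factor at most $e^{-lr/4}$.

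Given $h(x)=0$, we have $h(x')\sim N(0,(1-\tau^{2p})I)$. Hence
$$\mathbb E\varphi_\delta(h(x'))\le\big(2\pi(1-\tau^{2p})\big)^{-m/2}.$$

The $d-1$ columns of $\nabla h(x')$ in directions orthogonal to $x$ and $x'$ form a matrix $B'$. Its entries are independent $N(0,p)$ variables, independent of $h(x)$ and $h(x')$. On the tame event, the remaining column multiplies the square root of the determinant by at most $d^{p+2}$. Expanding in principal minors,
$$\mathbb E\det(B'B'^T+d^{-2}I)=\sum_j\binom mjd^{-2j}p^{m-j}\frac{(d-1)!}{(n-1+j)!}\le2p^md! .$$

The points at distance $r$ have area $|S^{d-1}|\sin^{d-1}r$, and Stirling's formula gives $|S^{d-1}|\sqrt{d!}\le Cd(2\pi)^{d/2}$. Finally, $1-\tau^{2p}\ge p\tau^{2p-2}\sin^2r$, so
$$\sin^{d-1}r\,\Big(\frac p{1-\tau^{2p}}\Big)^{m/2}\le\tau^{-(p-1)m}\le e^{pdr^2}.$$
Multiplying these bounds proves the lemma. ∎

*Proof of Theorem 3(ii).* Taking $C_2\ge32p$ ensures $r_2\ge2r_1$. For $r\in[r_1/2,2r_2]\subset[1/d,1]$,
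$$pdr^2-lr/4\le-lr/8\le-C_2nL/16 .$$

Suppose the constraints are tame and $\Sigma$ contains a point whose distance from $x$ lies in $[r_1,r_2]$. By Lemma F.2, the integral of $H$ over the annulus with radii $r_1/2$ and $2r_2$ is then at least $\delta^n$. By Lemma F.3 and Markov's inequality, this has $\mathbb Q_0$-probability at most
$$Cd^{p+3}(2\pi)^{n/2}\,d^{10pn}\,e^{-C_2nL/16}\le1/d$$
for $C_2$ large. By (12), the annulus with radii $r_1$ and $r_2$ is empty with probability $1-O(l/d)$ under $\mathbb P\otimes\rho_\Sigma$.

The cap of radius $r_2$ lies in $\{x':\langle x,x'\rangle>1/2\}$. The bound on its mass follows from Lemma F.1 and Markov's inequality on the event $\mathcal Z\ge1/2$. ∎
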